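# Data Replay in Continual Learning: A Short Proof via Two Monotone Scalars

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning asks a model to acquire new tasks without losing old ones, and replaying stored data is the most direct way to attempt this. Ding, Xu and Ji (2026) state two theorems that use the signal-to-noise ratio (SNR) to decide when a cubic network under full replay fails on a task, recovers it, or retains it. We give a short, self-contained proof built on two nondecreasing numbers, one for the signal and one for the noise. It yields their failure claims with better error bounds and without their lower bounds on the SNR. Their success claims are false as printed: we give an instance in which these claims fail for every choice of training times. We prove them under one added hypothesis, that no signal intensity exceeds that of the tested task by more than a factor $d^{0.53-c}$, where $d$ is the dimension and $c>0$ is fixed. The exponent $0.53$ is optimal. The remaining clause, on catastrophic forgetting, holds because its hypotheses cannot be met.

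## 1 Introduction

A continual learner meets its tasks one after another and is expected to stay accurate on all of them. The usual obstacle is *catastrophic forgetting*, in which later training destroys earlier competence (McCloskey and Cohen, 1989). Of the many remedies (Wang et al., 2024), full data replay is the easiest to describe: keep every sample and always train on all of them.

Ding, Xu and Ji (2026), abbreviated DXJ below, study full replay for a two-layer network on correlated tasks. Their proof follows individual neurons and samples through several stages of growth. It uses seventeen lemmas, five of them quoted from other papers. How much of this is needed to determine the test error?

Very little is needed. The contributions of this paper are the following.

- **A short proof.** The largest signal coefficient and the largest noise coefficient obey quadratic recursions. In each SNR regime, one reaches its target before the other can double. This comparison gives both theorems, and only textbook facts about Gaussian variables are used without proof.
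- **Stronger conclusions.** The lower SNR bounds in the failure claims and the additional SNR condition in the retention claim are removed. All error bounds improve.
- **A necessary correction.** The success claims cannot be proved in their printed form, because they are false. We add a bound on the ratio of signal intensities and show that its exponent cannot be raised.

## 2 Related Work

**Replay-based Continual Learning.** Practical methods rehearse either a small buffer of stored examples (Lopez-Paz and Ranzato, 2017; Chaudhry et al., 2019) or generated ones (van de Ven et al., 2020). Like DXJ, we place no limit on memory.

**Theoretical Continual Learning.** Much of the theory concerns linear regression, without replay (Evron et al., 2022; Lin et al., 2023) or with it (Banayeeanzade et al., 2024). For two-layer convolutional networks, Li et al. (2025) study forgetting on multi-view data, and Wan et al. (2025) relate forgetting and replay to the angle between task signals. The model and the SNR thresholds considered here are due to DXJ. We know of no other proof of their theorems. Appendix A credits the techniques we use.

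## 3 Preliminaries

**Problem Setup.** There are $M$ tasks. Task $p$ has a unit feature vector $v_p\in\mathbb R^d$ and an intensity $\alpha_p>0$. The correlations $A_{(p,q)}=\langle v_p,v_q\rangle$ are positive, as DXJ assume after their Definition 1 and in their proofs. Put $a=\min_{p,q}A_{(p,q)}$.

**Definition 1 (Data Distribution for Task $p$).** A sample from $\mathcal D_p$ has a uniform label $y\in\{\pm1\}$ and an input $x=(x^1,x^2)=(\alpha_p y v_p,\ \xi)$. The noise $\xi\sim\mathcal N(0,\sigma_\xi^2H)$ is independent of $y$, and $H$ is the orthogonal projection onto $\{v_1,\dots,v_M\}^\perp$.

DXJ write $H=I-\sum_pv_pv_p^\top$, which is not a covariance matrix when the features are correlated. The projection expresses their stated requirement that the noise be orthogonal to every feature.

**Learner Model.** Each task has a training set $D_p$ of $n$ independent samples. The network and the loss are
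$$F(W,x)=\sum_{r=1}^R\big(\langle w_r,x^1\rangle^3+\langle w_r,x^2\rangle^3\big),\qquad L(W;D_p)=\frac1n\sum_{(x,y)\in D_p}\log\big(1+e^{-yF(W,x)}\big).$$
The initial weights $w_r^0$ are independent with law $\mathcal N(0,\sigma_0^2I_d)$.

**Data Replay Training.** A *schedule* is a sequence of integers $0=T_0<T_1<\dots<T_M$. Phase $q$ consists of the steps $T_{q-1}\le t<T_q$, in which
$$W^{(t+1)}=W^{(t)}-\frac\eta q\sum_{p\le q}\nabla L(W^{(t)};D_p).$$
As in DXJ's theorems and proofs, the training times may be chosen, and the phases may differ in length.

**Catastrophic Forgetting.** The test error on task $k$ is
$$\mathrm{Err}_k(t)=\mathbb P_{(x,y)\sim\mathcal D_k}\{yF(W^{(t)},x)<0\}.$$
Task $k$ is *forgotten* if $\mathrm{Err}_k(T_k)\le1/\mathrm{poly}(d)$ but $\mathrm{Err}_k(T_m)\ge\frac12-1/\mathrm{polylog}(d)$ for some $m>k$.

## 4 Main Results

Throughout, $d$ is large, $k<m\le M$, and $\varepsilon\in(0,0.03]$ is fixed. A tilde hides factors polylogarithmic in $d$. These factors do not depend on the intensities, the schedule or the time.

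**Condition 1.** We have $\sigma_\xi=\Theta(d^{-0.51})$ and $\sigma_0=\Theta((n/R)^{1/3}d^{-0.52})$, and $n$, $R$ and $\eta>0$ are $\tilde O(1)$. In addition, $R=\Omega(\log d)$, and $M$ and $1/a$ are $\tilde O(1)$.

The first sentence is DXJ's setting. The second makes two conventions explicit. Their initialization lemma already needs $R=\Omega(\log d)$. They give no scaling for $M$ or the correlations, so we read these as fixed, while also allowing polylogarithmic dependence on $d$. We make no claim outside that range.

Write $s=\sigma_\xi\sqrt d=\Theta(d^{-0.01})$ and $N=Mn$. DXJ's two cumulative SNRs are
$$\Lambda_q=\frac1{s^3}\sum_{p\le q}\alpha_p^3A_{(p,k)},\qquad \bar\Lambda_q=\frac1{s^3}\sum_{p\le q}\Big(1-\frac{p-1}q\Big)\alpha_p^3A_{(p,k)}.$$
For the unspecified constant in their relations $\lesssim$ and $\gtrsim$ we use
$$K=400\kappa M^2/a,\qquad\text{where}\quad \kappa=8\sqrt{\log(RN)/\log R}=O(1).$$
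Thus $K=O(1)$ when $M$ and $a$ are fixed. Some dependence on the number of tasks is needed to keep the two SNR regimes below from overlapping.

The following hypothesis is our correction. Only the success claims use it.

**Condition 2 (up to task $q$).** For all $p\le q$, we have $\alpha_p\le d^{0.53-2\varepsilon}\alpha_k$.

For example, it holds with $\varepsilon=0.015$ whenever all intensities lie in $[d^{-1/4},d^{1/4}]$.

**Theorem 1.** *Assume Condition 1 and $\bar\Lambda_k\le1/(Kn)$. With probability $1-O(1/R)$ there is a schedule with the following properties.*

1. *(Initial failure)* $\mathrm{Err}_k(T_k)\ge\frac12-\tilde O(d^{-\varepsilon})$.
2. *(Persistent failure) If $\bar\Lambda_m\le1/(Kn)$, then* $\mathrm{Err}_k(T_m)\ge\frac12-\tilde O(d^{-\varepsilon})$.
3. *(Recovery) If $\Lambda_m\ge K/(nR^{1/3}\sigma_0s)$ and Condition 2 holds up to task $m$, then* $\mathrm{Err}_k(T_m)\le e^{-d^\varepsilon}$.

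DXJ's Theorem 1 also assumes lower bounds on $\bar\Lambda_k$ and $\bar\Lambda_m$. Removing them matters for part 2. There the lower bound has order $(m^2-k^2)n^{-1/3}d^{0.03}$, which exceeds the upper bound $1/n$, so the printed clause applies to no instance.

**Theorem 2.** *Assume Condition 1, Condition 2 up to task $k$, and $\Lambda_k\ge K/(kn)$. With probability $1-O(1/R)$ there is a schedule with the following properties.*

1. *(Initial success)* $\mathrm{Err}_k(T_k)\le e^{-d^\varepsilon}$.
2. *(Forgetting) The hypothesis $\Lambda_m\lesssim\alpha_kR^{1/3}/n$ of DXJ's forgetting clause cannot hold, even with polylogarithmic slack. That clause is therefore vacuously true. This part does not need Condition 2.*
3. *(Retention) With no further hypothesis,* $\mathrm{Err}_k(T_m)\le e^{-d^\varepsilon}$.

In both theorems the probability becomes $1-1/\mathrm{poly}(d)$ if one takes $\kappa=8\sqrt{\log d}$ instead (see Appendix C).

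**The Intensity Ratio Must Be Bounded.** A very strong task can be classified with a large margin from the start. It then produces almost no gradient and cannot help the other tasks.

**Theorem 3.** *Assume Condition 1 with $M=4$, $n=1$ and $A_{(p,q)}=\frac12$ for $p\ne q$. Let*
$$\alpha_2=d^{0.52+\varepsilon},\qquad \alpha_1=\alpha_3=\alpha_4=d^{-0.01-\varepsilon}.$$
*With probability at least $2^{-7}-o(1)$, we have $\mathrm{Err}_k(t)\ge\frac12-\tilde O(d^{-\varepsilon})$ for every schedule, every time $t$ and every $k\ne2$.*

For $(k,m)=(1,2)$, this instance satisfies all hypotheses of DXJ's recovery claim. Indeed, $\bar\Lambda_1=\Theta(d^{-3\varepsilon})$ lies between their lower bound $(R^{2/3}\sigma_0^2\sigma_\xi^2d^{13/6})^{-1}=\Theta(d^{-8/75})$ and their upper bound $1$. Also $\Lambda_2\ge d^{1.5}$ exceeds their threshold $\Theta(d^{0.53})$.

For $(k,m)=(3,4)$, it satisfies the hypotheses of their initial success and retention claims, whose thresholds are $O(1)$. All of these inequalities have polynomial slack, so no choice of constants rescues the three claims. The intensity ratio is $d^{0.53+2\varepsilon}$, so the exponent $0.53$ in Condition 2 is optimal.

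**Comparison with Existing Work.** DXJ show that a prescribed sample is memorized. To do so they bound the accumulated interference from other samples through sums of loss derivatives, and this produces their lower SNR bounds. For the test error it is enough that *some* sample is memorized. We therefore follow whichever noise coefficient is currently largest. The interference is a negligible fraction of that coefficient at every step, so there is no accumulated error to control.

On the signal side, we follow a single strong task and transfer its progress to task $k$ once, at the end. DXJ instead treat the loss derivatives of all tasks as constant until task $k$ is learned. That step fails in the instance of Theorem 3.

## 5 Data Replay with $M$ Tasks

This section states the three lemmas behind Theorems 1 and 2. Index the training samples by $i\in[N]$ and put $z_i=y_i\xi_i$. We use the following quantities.

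- **Signal learning:** $\Gamma_{rp}=\langle w_r,v_p\rangle$ and $S_p=\alpha_p^3\sum_r\Gamma_{rp}^3$.
- **Noise memorization:** $\Phi_{ri}=\langle w_r,z_i\rangle$ and $Q(z)=\sum_r\langle w_r,z\rangle^3$.
- **Duration:** a step in phase $q$ has duration $h_t=3\eta/q$, and $\theta(t)=\sum_{t'<t}h_{t'}$.

A point of task $p$ has margin $yF=S_p+Q(y\xi)$. Since the derivative of the cube is nonnegative, gradient descent gives
$$w_r=w_r^0+\sum_p\gamma_{rp}v_p+s^{-2}\sum_i\rho_{ri}z_i,\tag{1}$$
with coefficients that start at zero and never decrease. The two scalars we follow are
$$G=G_0+\max_r\sum_p\gamma_{rp},\qquad U=U_0+\max_{r,i}\rho_{ri}.$$
Their starting values are $G_0=4\sigma_0\sqrt{\log(RN)}=\tilde\Theta(d^{-0.52})$ and $U_0=sG_0=\tilde\Theta(d^{-0.53})$. The growth rate, time scale and target level of the noise are
$$\beta=\frac{s^2}n,\qquad \tau=\frac1{\beta U_0}=\tilde\Theta(d^{0.55}),\qquad \psi=\frac{d^{\varepsilon-0.03}}{8R^{1/3}}.$$
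For $\varepsilon=0.03$, the level $\psi$ is the memorization level $\Theta(R^{-1/3})$ used by DXJ.

The lemmas hold for every schedule on one event $\mathcal E$, which concerns only the data and the initialization (Lemma 4).

**Lemma 1 (Noise Memorization).** *Suppose $\sum_{p\le q}\alpha_p^3\le s^3/(200\kappa n)$ and $t\le T_q$. If $\theta(t)\le100\kappa\tau$, then $G(t)\le2G_0$. If $\theta(t)\ge73\kappa\tau$, then $U(t)\ge\psi$.*

When all tasks are weak, the noise thus reaches its target before the signal doubles. One strong task reverses the outcome.

**Lemma 2 (Signal Learning).** *Suppose $t_0\ge T_{p-1}$, $U(t_0)\le u\le2\psi$ and $\alpha_p^3G_0\ge200\kappa\beta u$. Then $S_p(t)\ge1$ whenever $\theta(t)-\theta(t_0)\ge1/(10\beta u)$.*

Both success thresholds come from this lemma. The choice $u=2\psi$ gives recovery, and $u=2U_0$ gives Theorem 2. It remains to read off the test error.

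**Lemma 3 (Test Error).** *The following hold at any time.*

*(a) If $U\ge\psi$, then $\mathrm{Err}_k\ge\frac12-\tilde O(\alpha_kG\sqrt d/U)$.*

*(b) Suppose $U\le4\psi$ and $S_p\ge1$. If $p=k$, or if $\alpha_k=\tilde O(s)$ and $\alpha_p\le d^{0.53-2\varepsilon}\alpha_k$, then $\mathrm{Err}_k\le e^{-d^\varepsilon}$.*

## 6 Conclusion

In this model, failure, recovery and retention all follow from comparing two quadratic recursions. The comparison also shows a limit on transfer: a strong task drives the shared feature only until its own samples are fitted. Finally, the signal margin of a task never decreases under replay, so any forgetting must come from growth of the noise. The hypotheses of DXJ's forgetting clause do not describe such a regime.

# Supplementary Materials

## A Additional Related Work

**Feature Learning Theory.** The decomposition (1), the monotonicity of its coefficients, and the single-task threshold $n\cdot\mathrm{SNR}^3\approx1$ come from Cao et al. (2022). Lemma 5 is the doubling argument known as the tensor power method (Allen-Zhu and Li, 2020; Jelassi and Li, 2022). DXJ use several versions of it, including those of Bao et al. (2024). Xiang and Chakraborty (2026) also summarize the noise by one scalar, a function of the data alone, in a study of ReLU filter alignment.

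Inequality (3) below is essentially Lemma K.12 of Jelassi and Li (2022), a bound of Carbery–Wright (2001) type, and DXJ use it for the same purpose. We include the classical proof by factoring. The mechanism behind Theorem 3, in which large-margin data halt feature growth and small-margin data are then memorized, is also due to Jelassi and Li. Our argument establishes it for all schedules and unbounded training times.

## B Proof of Main Results

### B.1 Notations

A superscript $0$ denotes the initial value, and a superscript $+$ the value after the current step, whose duration is $h$. Task $p$ and its samples are *active* at time $t$ if $t\ge T_{p-1}$. For a sample $i$ of task $p$, put $\ell_i=1/(1+e^{S_p+Q(z_i)})$ if it is active, and $\ell_i=0$ otherwise. Let $\bar\ell_p$ be the mean of $\ell_i$ over task $p$.

With $\delta=d^{-0.4}$, the event $\mathcal E$ says that for all $r,p,i$:

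- **(E1)** $\sum_j\big|s^{-2}\langle z_i,z_j\rangle-\mathbf 1_{i=j}\big|\le\delta$ and $\|w_r^0\|\le2\sigma_0\sqrt d$.
- **(E2)** $|\Gamma^0_{rp}|\le G_0$ and $|\Phi^0_{ri}|\le U_0$.
- **(E3)** $\max_{r'}\Gamma^0_{r'p}\ge G_0/\kappa$ and $\max_{r'}\Phi^0_{r'i}\ge U_0/\kappa$.

By Lemma 4 it has probability $1-O(1/R)$. We work on $\mathcal E$ for the rest of this section.

### B.2 Learning Dynamics

Differentiating the loss gives (1), with
$$\gamma_{rp}^+=\gamma_{rp}+h\alpha_p^3\bar\ell_p\Gamma_{rp}^2,\qquad \rho_{ri}^+=\rho_{ri}+h\beta\ell_i\Phi_{ri}^2.\tag{2}$$
We record five consequences.

**(F1)** Since $\Gamma_{rp}=\Gamma_{rp}^0+\sum_qA_{(q,p)}\gamma_{rq}$, both $\Gamma_{rp}$ and $S_p$ are nondecreasing. Moreover $-G_0\le\Gamma_{rp}\le G$, so $|S_p|\le R(\alpha_pG)^3$.

**(F2)** If $G\ge6RG_0/a$, then $S_p\ge(a\alpha_pG/2)^3$ for every $p$. Indeed, the neuron attaining the maximum in $G$ has $\Gamma_{rp}\ge aG-2G_0\ge2aG/3$. The cubes of the other neurons sum to at least $-RG_0^3\ge-(aG/6)^3$.

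**(F3)** By (1) and (E1), $|\Phi_{ri}-\Phi_{ri}^0-\rho_{ri}|\le\delta U$. In particular $|\Phi_{ri}|\le2U$.

**(F4)** If $U\le4\psi$, then $Q(z_i)\le R(8\psi)^3\le1$. Every sample of an active task with $S_p\le1$ then has $\ell_i\ge1/(1+e^2)\ge1/9$.

**(F5)** By (2), $G^+\le G+hG^2\sum_p\alpha_p^3\bar\ell_p$ and $U^+\le U+4\beta hU^2$. Since $1/(x+cx^2)\ge1/x-c$ for $x>0$ and $c\ge0$,
$$\frac1{G^+}\ge\frac1G-h\sum_p\alpha_p^3\bar\ell_p,\qquad \frac1{U^+}\ge\frac1U-4\beta h.$$
In particular, if $U\le u$ at some time, then $U\le2u$ for a further duration $1/(8\beta u)$.

### B.3 Proof of Theorem 1

We prove the three lemmas and then choose the schedule.

**Proof of Lemma 1.** If $\theta(t)\le100\kappa\tau$, then (F5) and $\tau=n/(s^3G_0)$ give $1/G(t)\ge1/(2G_0)$. This is the first claim.

For the second, let $t_1\le t$ be the first time with $\theta(t_1)\ge73\kappa\tau$, and suppose $U(t_1)<\psi$. Before $t_1$, every active task has $S_p\le R(2sG_0)^3\le1$. By (F4), all active samples have $\ell_i\ge1/9$. Define
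$$x=\max\{\Phi_{ri}^0+\rho_{ri}:\ r\in[R],\ i\text{ active}\}.$$
Then $U_0/\kappa\le x\le U<1$. Inactive samples have $\rho_{ri}=0$, so $U\le x+2U_0\le3\kappa x$. By (F3), the maximizing pair has $\Phi_{ri}\ge x-\delta U\ge x/2$. The active set only grows, so (2) gives
$$x^+\ge x+h\beta x^2/36.$$
Lemma 5 now yields $\theta(t_1)\le72\kappa\tau+\tilde O(1)<73\kappa\tau$, a contradiction. Hence $U(t)\ge U(t_1)\ge\psi$. ∎

**Proof of Lemma 2.** Let $t_1$ be the first time with $\theta(t_1)-\theta(t_0)\ge1/(10\beta u)$. By (F1) it suffices to show $S_p(t_1)\ge1$, so suppose otherwise. For $t_0\le t<t_1$ we have $S_p<1$, and $U\le2u\le4\psi$ by (F5). By (2) and (F4), the quantity $x=\max_r\Gamma_{rp}\ge G_0/\kappa$ satisfies
$$x^+\ge x+h\alpha_p^3x^2/9.$$
Also $x^3\le\alpha_p^{-3}+RG_0^3\le d$, because $u\ge U_0$ implies $\alpha_p^3\ge s^3/n$. Lemma 5 gives
$$\theta(t_1)-\theta(t_0)\le\frac{18\kappa}{\alpha_p^3G_0}+\tilde O(1)\le\frac{0.09}{\beta u}+\tilde O(1).$$
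Since $1/(\beta u)=\Omega(d^{0.02})$, this contradicts the choice of $t_1$. ∎

**Proof of Lemma 3.** The test margin is $S_k+Q(z)$, where $z\sim\mathcal N(0,\sigma_\xi^2H)$ is independent of the weights.

(a) Let $\mathbf e$ be a unit vector in the range of $H$ with $Q(\mathbf e)>0$. Write $z=\sigma_\xi g\mathbf e+z^\perp$ with $g\sim\mathcal N(0,1)$, and condition on $z^\perp$. Then $Q(z)$ is a cubic in $g$ with leading coefficient $c^3$, where $c=\sigma_\xi Q(\mathbf e)^{1/3}$.

Factoring this cubic shows that $|Q(z)|\le|S_k|$ forces $g$ to lie within $|S_k|^{1/3}/c$ of one of its three complex roots. This has probability at most $3|S_k|^{1/3}/c$. Since $Q$ is odd, the unconditional law of $Q(z)$ is symmetric, and therefore
$$\mathrm{Err}_k\ge\mathbb P\{Q(z)<-|S_k|\}\ge\frac12-\frac{2R^{1/3}\alpha_kG}{\sigma_\xi Q(\mathbf e)^{1/3}}.\tag{3}$$

Now let $(r,i)$ maximize $\rho_{ri}$. Since $U\ge\psi$, we have $U_0\le\delta U$. By (F3), $\Phi_{ri}\ge U/2$ and $\Phi_{r'i}\ge-2\delta U$ for all $r'$. Hence $Q(z_i)\ge(U/3)^3$. The vector $\mathbf e=z_i/\|z_i\|$ thus has $\sigma_\xi Q(\mathbf e)^{1/3}\ge U/(6\sqrt d)$, and (3) gives the claim.

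(b) We first show that $S_k^{1/3}=\tilde\Omega(d^{-0.53+2\varepsilon})$. This is clear if $p=k$. Otherwise $\alpha_p=\tilde O(d^{0.52-2\varepsilon})$, and (F1) gives $G\ge R^{-1/3}/\alpha_p=\tilde\Omega(d^{2\varepsilon}G_0)$. So (F2) applies, and
$$S_k^{1/3}\ge\frac{a\alpha_k}{2R^{1/3}\alpha_p}=\tilde\Omega(d^{-0.53+2\varepsilon}).$$
By (1) and (E1), each $\langle w_r,z\rangle$ is a centered Gaussian with standard deviation
$$\sigma_\xi\|Hw_r\|\le2\sigma_0s+2NU/\sqrt d=\tilde O(d^{-0.53+\varepsilon}).$$
An error requires $|\langle w_r,z\rangle|>(S_k/R)^{1/3}$ for some $r$. This has probability at most $2R\exp(-\tilde\Omega(d^{2\varepsilon}))\le e^{-d^\varepsilon}$. ∎

**Proof of Theorem 1.** Each $\alpha_p^3/s^3$ appears in $\bar\Lambda_q$ with coefficient at least $a/M$. Hence $\bar\Lambda_q\le1/(Kn)$ implies the hypothesis of Lemma 1. In particular $\alpha_k\le s$.

Choose any schedule of the following form.

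- Phases $1,\dots,k-1$ have total duration at most $\tau/8$. By (F5), they end with $U\le2U_0<\psi$.
- Phase $k$ ends at the first time with $U\ge\psi$. By Lemma 1 this time exists, and $\theta(T_k)\le74\kappa\tau$.
- Phases $k+1,\dots,m-1$ have total duration at most $1/(16\beta\psi)$.
- Phase $m$ has duration between $1/(20\beta\psi)$ and $1/(16\beta\psi)$.

Such schedules exist because one step has duration $\tilde O(1)$, while $\tau\ge1/(\beta\psi)=\Omega(d^{0.02})$. They satisfy $\theta(T_m)\le75\kappa\tau$.

*Parts 1 and 2.* Apply Lemma 1 with $q=k$ and $q=m$, respectively. At time $T_q$ we have $G\le2G_0$ and $U\ge\psi$. Lemma 3(a) gives
$$\mathrm{Err}_k(T_q)\ge\tfrac12-\tilde O(sG_0\sqrt d/\psi)=\tfrac12-\tilde O(d^{-\varepsilon}).$$

*Part 3.* Since $G_0\ge\sigma_0$, the bound on $\Lambda_m$ provides a task $p\le m$ with
$$\alpha_p^3G_0\ge(K/M)\beta R^{-1/3}\ge200\kappa\beta\cdot2\psi.$$
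As $U(T_k-1)<\psi$, two applications of (F5) give $U(T_{m-1})\le2\psi$ and $U(T_m)\le4\psi$. Lemma 2 with $t_0=T_{m-1}$ and $u=2\psi$ gives $S_p(T_m)\ge1$. Lemma 3(b) completes the proof. ∎

### B.4 Proof of Theorem 2

*Parts 1 and 3.* Since $\Lambda_k\ge K/(kn)$, some $p\le k$ has $\alpha_p^3\ge400\kappa s^3/n$. Equivalently, $\alpha_p^3G_0\ge200\kappa\beta\cdot2U_0$. Take $p=k$ if task $k$ satisfies this inequality. If it does not, then $\alpha_k=\tilde O(s)$.

Choose any schedule in which $\theta(T_m)\le\tau/8$ and phase $k$ has duration at least $\tau/20$. By (F5), $U\le2U_0$ up to time $T_m$. Lemma 2 with $t_0=T_{k-1}$ and $u=2U_0$ gives $S_p\ge1$ from time $T_k$ on. Lemma 3(b) therefore applies at every time in $[T_k,T_m]$.

*Part 2.* Suppose $\Lambda_m=\tilde O(\alpha_k)$. From $\Lambda_m\ge\Lambda_k\ge1/(kn)$ we get $\alpha_k=\tilde\Omega(1)$. From $\Lambda_m\ge\alpha_k^3/s^3$ we get $\alpha_k^2=\tilde O(d^{-0.03})$. These bounds are incompatible. ∎

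### B.5 Proof of Theorem 3

Theorems 1 and 2 do not depend on this subsection. Write $\alpha=d^{-0.01-\varepsilon}$. Since $n=1$, we identify samples with tasks. Intersect $\mathcal E$ with three further events:

- **(A)** $\sum_r(\Gamma^0_{r2})^3\ge\sigma_0^3$.
- **(B)** $\langle z_i,z_j\rangle\ge d^{-0.51}s^2$ for all $i,j$.
- **(C)** Some unit vector $\mathbf e$, orthogonal to all $v_p$, all $z_i$ and $w_2^0,\dots,w_R^0$, has $\langle w_1^0,\mathbf e\rangle\ge\sigma_0\sqrt d/2$.

By the central limit theorem, (A) has probability $\frac12-o(1)$. The six variables $\sqrt d\,s^{-2}\langle z_i,z_j\rangle$ with $i<j$ converge jointly to independent standard Gaussians. So (B) has probability $2^{-6}+o(1)$, and it is independent of (A). Projecting $w_1^0$ away from the $\tilde O(1)$ listed vectors shows that (C) has probability $1-o(1)$. The intersection has probability at least $2^{-7}-o(1)$. Fix an outcome in it and any schedule.

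*Step 1: the weak tasks supply a bounded total of loss derivatives.* By (B), every $\Phi_{ri}$ is nondecreasing. For $i\ne2$, the quantity $x_i=\max_r\Phi_{ri}\ge U_0/\kappa$ satisfies $x_i^+\ge x_i+hs^2\ell_ix_i^2/2$.

The margin of sample $i$ is at least $x_i^3-RU_0^3-R(\alpha G_0)^3\ge x_i^3-1$. Hence $\ell_ix_i\le3$, and so $hs^2\ell_ix_i/2\le1$. It follows that $1/x_i-1/x_i^+\ge hs^2\ell_i/4$. Telescoping gives, for every $t_0$,
$$\sum_{t\ge t_0}h_t\ell_i(t)\le\frac4{s^2x_i(t_0)}.\tag{4}$$

*Step 2: the strong task matters only when the noise is large.* At all times,
$$S_2^{1/3}=\tilde\Omega(\alpha_2G)=\tilde\Omega(d^\varepsilon).$$
This follows from (F2) if $G\ge12RG_0$, and from (A) and (F1) otherwise. Since $Q(z_2)\ge-RU_0^3\ge-1$, we have $\ell_2\le e^{1-S_2}$. Thus at every step
$$h\alpha_2^3\ell_2G=\tilde O\big(\alpha_2^2S_2^{1/3}e^{-S_2}\big)=o(1).\tag{5}$$

Call a step *exceptional* if $\alpha_2^3\ell_2>\alpha^3\ell_1$. Sample 1 is always active, so (F1) and (F3) give $\ell_1\ge\frac12\exp(-R(\alpha G)^3-8RU^3)$. At an exceptional step, therefore,
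$$S_2\le R(\alpha G)^3+8RU^3+O(\log d).$$
The first and last terms on the right are $o(S_2)$. Hence $U=\tilde\Omega(\alpha_2G)$ at such a step, and in particular $U\ge1$. By (1) and (B), at that step we also have
$$x_i\ge d^{-0.51}(U-U_0)-U_0\ge d^{-0.51}U/2\ge G\qquad(i\ne2).$$

*Step 3: the error at an arbitrary time $t$.* Let $t_0$ be the last exceptional step before $t$, or $0$ if there is none. In either case $x_i(t_0)\ge sG(t_0)/\kappa$ for $i\ne2$. At the steps strictly between $t_0$ and $t$, the contribution of task 2 to (F5) is at most that of task 1. Summing (F5) and using (4) and (5), we obtain
$$\frac1{G(t)}\ge\frac{1-o(1)}{G(t_0)}-2\alpha^3\sum_{i\ne2}\frac4{s^2x_i(t_0)}\ge\frac{1-o(1)-24\kappa(\alpha/s)^3}{G(t_0)}\ge\frac1{2G(t_0)}.$$

Let $k\ne2$. If there was no exceptional step, then $G(t)\le2G_0$. The vector in (C) has $Q(\mathbf e)=\langle w_1^0,\mathbf e\rangle^3$ at all times, so (3) gives
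$$\mathrm{Err}_k(t)\ge\tfrac12-\tilde O(\alpha/s)=\tfrac12-\tilde O(d^{-\varepsilon}).$$
Otherwise $U(t)\ge U(t_0)=\tilde\Omega(\alpha_2G(t))$ and $U(t)\ge1$. Lemma 3(a) then gives
$$\mathrm{Err}_k(t)\ge\tfrac12-\tilde O(\alpha\sqrt d/\alpha_2)\ge\tfrac12-\tilde O(d^{-\varepsilon}).\qquad∎$$

## C Supplementary Lemmas

**Lemma 4.** *Under Condition 1, $\mathbb P(\mathcal E)\ge1-O(1/R)$.*

**Proof.** The rank of $H$ is at least $d-M$. Gaussian and chi-squared tail bounds show that, with probability at least $1-1/d$, every summand in (E1) is $\tilde O(d^{-1/2})$ and every $\|w_r^0\|\le2\sigma_0\sqrt d$. This gives (E1), and hence $s/2\le\|z_i\|\le2s$.

Given the data, the variables $\Gamma^0_{rp}/\sigma_0$ and $\Phi^0_{ri}/(\sigma_0\|z_i\|)$ are standard Gaussians, independent across $r$. There are at most $2RN$ of them. All have absolute value at most $2\sqrt{\log(RN)}$, except with probability at most $4/(RN)$. This gives (E2).

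For large $R$, a standard Gaussian exceeds $\sqrt{\log R}$ with probability at least $R^{-2/3}$. So all of the at most $2N$ maxima over $r$ exceed $\sqrt{\log R}$, except with probability at most $2Ne^{-R^{1/3}}$. This is $O(1/R)$ because $N\le R^{O(1)}$. Since $G_0/\kappa=\sigma_0\sqrt{\log R}/2$, (E3) follows. ∎

For probability $1-1/\mathrm{poly}(d)$, take $G_0=4\sigma_0\sqrt{\log d}$ and $\kappa=8\sqrt{\log d}$, and replace the two thresholds in this proof by $2\sqrt{\log d}$ and $1$. The failure probability is then at most $1/d+4RN/d^2+2N(0.85)^R$. Appendix B is unchanged, since it uses only that $\kappa$ and $G_0/\sigma_0$ lie between $1$ and $\tilde O(1)$.

**Lemma 5.** *Let $\lambda>0$ and $t_0<t_1$. Suppose that $0<x_t\le X$ and $x_{t+1}\ge x_t+\lambda h_tx_t^2$ for $t_0\le t<t_1$. Then*
$$\theta(t_1)-\theta(t_0)\le\frac2{\lambda x_{t_0}}+3\eta\Big(1+\log_2\frac X{x_{t_0}}\Big).$$

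**Proof.** For each $j\ge0$, the steps with $2^jx_{t_0}\le x_t<2^{j+1}x_{t_0}$ are consecutive. Excluding the last one, they increase $x$ by less than $2^jx_{t_0}$ in total, so their combined duration is at most $1/(\lambda2^jx_{t_0})$. The last one has duration at most $3\eta$. Summing over $0\le j\le\log_2(X/x_{t_0})$ proves the bound. ∎
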